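# The Minimax Gap to Oracle Diagonal Loading for MVDR Beamforming with K Covariance Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validated shrinkage tunes a minimum variance distortionless response (MVDR) beamformer by choosing, for the given steering vector, one of $K$ regularized covariance estimates. This paper asks whether better estimates could shorten the list. The $K$ estimates may be arbitrary functions of the snapshots, but not of the steering vector, and a genie selects the best one. We consider $L$ Gaussian snapshots of dimension $N$ with $N/L\to c$, and take the worst case over all steering vectors and all covariance matrices with spectrum in $[1,\chi]$. For $c>1$, the minimax ratio between the output power of the selected beamformer and that of oracle diagonal loading is of order $\chi^{2/(5K)}$, with constants depending only on $c$. Cross-validation on a fixed logarithmic grid attains this order. Thus every single covariance estimator loses a factor of order at least $\chi^{2/5}$, and a bounded loss requires $\Theta(\log\chi)$ estimates. For $c<1$, the minimax ratio tends to $(1-c)^{-1/K}$ as $\chi\to\infty$.

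## I. Introduction

An MVDR beamformer is usually built in two steps: the disturbance covariance matrix (CM) is estimated, and its inverse is applied to the steering vector. With the sample covariance matrix (SCM) and $c=N/L<1$, the output signal-to-disturbance ratio (SDR) falls short of the optimum by the Reed–Mallett–Brennan (RMB) factor $1/(1-c)$ [2]. For $c>1$ the SCM is singular and must be regularized.

One class of methods regularizes without reference to the steering vector. It includes linear shrinkage designed for mean squared error [3], [4] and nonlinear shrinkage. Nonlinear shrinkage is optimal within classes of shrinkage estimators when the signal has a rotation-invariant distribution [5], [6]. In the spiked model, Donoho and Ghorbani [7] find the best shrinker for condition number loss, which measures the worst signal against the optimum for known CM.

A second class tunes the shrinkage for the steering vector at hand. Mestre and Lagunas [8] use random matrix theory. Xie, He, Tong, Li and Xi [1] minimize the leave-one-out cross-validation (LOOCV) output power over a grid of shrinkage factors. They report near-oracle SDR, and observe that the selected factor does not minimize the error of the CM estimate. Related observations have been made for classification [9] and portfolios [10].

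These comparisons concern particular estimators. They leave open whether a better CM estimator could match the oracle for all steering vectors, making the search in [1] unnecessary, or whether a few such estimators could replace the grid. The minimax bounds of [11], for least squares, and [12], for beamforming, do not decide this. They compare with the optimum for known CM, and do not restrict how a rule depends on the steering vector. To our knowledge, no lower bound for the present question was known.

This paper studies the minimax gap $\Gamma_K(c,\chi)$ between $K$ CM estimates and the loading oracle, for Gaussian data in the large-system limit. The contributions are as follows.

- For $c>1$ we prove
$$2^{-12}\Big(\frac{\chi}{1+c}\Big)^{\frac{2}{5K}}\le\Gamma_K(c,\chi)\le4\Big(1+\frac{c\chi}{(c-1)^2}\Big)^{\frac{2}{5K}}.\tag{1}$$
The lower bound allows arbitrary estimators and an ideal selection among them.
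- The upper bound is attained by the LOOCV rule of [1] on an explicit grid. No other list of the same length improves its worst-case guarantee by more than a factor depending only on $c$.
- For $c<1$ we prove $\lim_{\chi\to\infty}\Gamma_K(c,\chi)=(1-c)^{-1/K}$. In this limit, no single estimator has a smaller worst-case gap than the unregularized SCM.

Section II formulates the problem. Sections III and IV give the upper and lower bounds. Section V evaluates them and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Mathematical Model

Let $X=[x_1,\dots,x_L]$ have independent $\mathcal{CN}(0,R)$ columns in $\mathbb C^N$, and let $S=XX^H/L$.

**Assumption 1.** The numbers $K\ge1$ and $\chi\ge1$ are fixed, $N/L\to c\in(0,\infty)$, and $R\in\mathcal R_\chi=\{R:I\preceq R\preceq\chi I\}$.

For a steering vector $s\ne0$, a weight $w$ has SDR
$$\eta(w)=\frac{|s^Hw|^2}{w^HRw},\qquad\eta(0)=0.$$
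This is the reciprocal of the output power after scaling to $s^Hw=1$. Diagonal loading and its oracle are
$$w_\alpha=(S+\alpha I)^{-1}s,\qquad\eta_{\rm or}=\sup_{\alpha>0}\eta(w_\alpha).$$
This is the $\mathrm S^2$CM-oracle of [1] with identity target. The LOOCV cost of [1] is
$$\mathcal J_{\rm CV}(\alpha)=\frac1L\sum_{l=1}^L|\bar w_{(l)}^Hx_l|^2,\tag{2}$$
where $\bar w_{(l)}$ is $(S-x_lx_l^H/L+\alpha I)^{-1}s$, scaled so that $s^H\bar w_{(l)}=1$.

### B. Banks of Covariance Estimates

A *bank* is a list of $N\times N$ matrices $M_1,\dots,M_K$ that are measurable functions of $X$ and of independent random numbers. It may depend on $N,L,\chi$, but not on $R$ or $s$. Typically $M_k$ is the inverse of a CM estimate, but no symmetry, positivity or equivariance is required. Its *oracle gap* is
$$\Delta(R,s)=\frac{\eta_{\rm or}}{\max_k\eta(M_ks)}.$$
We define $\Gamma_K(c,\chi)$ as the infimum of all $\gamma$ for which some sequence of banks satisfies
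$$\sup_{R\in\mathcal R_\chi,\ s\ne0}\Pr\{\Delta(R,s)>\gamma\}\to0.$$
The pair $(R,s)$ is fixed before the data are drawn. Taking $R=I$ shows that $\Gamma_K\ge1$. Below, "w.h.p." means with probability tending to one.

### C. Deterministic Equivalents

For $\alpha>0$, let $\kappa=\kappa(\alpha)$ be the unique positive solution of
$$\frac\alpha\kappa=1-\frac1L\operatorname{Tr}R(R+\kappa I)^{-1}.\tag{3}$$
Put $\Phi=\kappa(R+\kappa I)^{-1}$ and
$$d=1-\frac1L\operatorname{Tr}R^2(R+\kappa I)^{-2},\qquad f=\frac{(s^H\Phi s)^2}{s^H\Phi R\Phi s},\qquad\bar\eta(\alpha)=d\,f.$$
Note that $d\ge\alpha/\kappa$. We use the following known results [8], [13], [14]. Suppose that $\|s\|=1$, and that $\alpha$ and the spectrum of $R$ stay in a fixed compact subset of $(0,\infty)$. Then
$$\eta(w_\alpha)=\bar\eta(\alpha)+o_P(1),\qquad\alpha s^Hw_\alpha=s^H\Phi s+o_P(1),\tag{4}$$
$$\tfrac1L\operatorname{Tr}R(S+\alpha I)^{-1}=\tfrac\kappa\alpha-1+o_P(1),\qquad\tfrac1L\operatorname{Tr}\big(\tfrac1LX^HX+\alpha I\big)^{-1}=\tfrac1\kappa+o_P(1).\tag{5}$$
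These hold along every deterministic sequence $(R,s,\alpha)$ of this kind, so the convergence in probability is uniform over such triples.

## III. Cross-Validated Selection from K Loading Factors

### A. Sensitivity to the Loading Factor

Too much loading and too little loading have different worst-case costs.

**Lemma 1.** Let $R\succeq I$ and $0<\alpha<\alpha'$, and let primes denote values at $\alpha'$. Then $d\le d'$ and $f'\le f$. If $N>L$, put $\lambda=(N-L)^2/(NL)$ and $z=(\alpha'+\lambda)/(\alpha+\lambda)$. Then
$$\bar\eta(\alpha)\le z^2\,\bar\eta(\alpha'),\qquad\bar\eta(\alpha')\le2\sqrt z\,\bar\eta(\alpha).\tag{6}$$

*Proof:* As a function of $\kappa$, $d$ is increasing and concave, and (3) gives $\partial\alpha/\partial\kappa=d$. The vector $\Phi s/(s^H\Phi s)$ minimizes $w^HRw+\kappa\|w\|^2$ subject to $s^Hw=1$. Hence its power $1/f$ is nondecreasing in $\kappa$. This proves the first claim.

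Let $\mu_n\ge1$ be the eigenvalues of $R$, and let $\phi_n=\kappa/(\mu_n+\kappa)$. By (3), $\sum_n\phi_n>N-L$. By Cauchy–Schwarz,
$$\kappa d-\alpha=\frac1L\sum_n\mu_n\phi_n^2\ge\lambda.\tag{7}$$
Thus $\partial\log\kappa/\partial\alpha\le1/(\alpha+\lambda)$, and so $\kappa'/\kappa\le z$. Since $\Phi\preceq\Phi'\preceq(\kappa'/\kappa)\Phi$ and these matrices commute with $R$, we have $f\le z^2f'$. This gives the first inequality in (6).

Next,
$$\kappa\frac{\partial d}{\partial\kappa}=\frac2L\sum_n\frac{\kappa\mu_n^2}{(\mu_n+\kappa)^3}\le\frac2L\sum_n\frac{\kappa\mu_n}{(\mu_n+\kappa)^2}=2\Big(d-\frac\alpha\kappa\Big)\le2d.$$
Write $y=d'/d$. Concavity gives both $\kappa'-\kappa\ge\kappa(y-1)/2$ and $\alpha'-\alpha\ge(\kappa'-\kappa)(d+d')/2$. With (7), we obtain $\alpha'-\alpha\ge(\alpha+\lambda)(y^2-1)/4$. Hence $y\le2\sqrt z$, which gives the second inequality. ∎

The first claim appears in the analysis of ridge regression in [15], where $1/d$ is called the overfitting coefficient.

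By (6), one loading factor serves a range of ratio $\gamma^{1/2}$ below it and $\gamma^2$ above it, with a loss of order $\gamma$. Therefore $K$ factors serve a range of ratio $\gamma^{5K/2}$. This explains the exponent in (1).

### B. Fewer Snapshots than Sensors

**Algorithm 1** ($N>L$).

1. Set $q=(1+\chi/\lambda)^{1/K}$ and $\alpha_k=\lambda(q^{k-4/5}-1)$ for $k=1,\dots,K$.
2. Given $s$, output $w_{\alpha_k}$ for the $k$ that minimizes $\mathcal J_{\rm CV}(\alpha_k)$.

**Proposition 1.** Under Assumption 1 with $c>1$, the output $\hat w$ of Algorithm 1 satisfies, uniformly in $(R,s)$,
$$\frac{\eta_{\rm or}}{\eta(\hat w)}\le4\Big(1+\frac{c\chi}{(c-1)^2}\Big)^{\frac2{5K}}+o_P(1).$$

*Proof:* See Appendix A. ∎

### C. More Snapshots than Sensors

For $c<1$ we have $1-N/L<d<1$, and it is better to space the factors according to $d$. Define
$$m_p(\alpha)=\tfrac1L\operatorname{Tr}\big(\tfrac1LX^HX+\alpha I\big)^{-p},\qquad\hat d=m_1^2/m_2.$$

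**Algorithm 2** ($N<L$; the input is a finite set $\mathcal A\subset(0,\infty)$).

1. Divide $[1-c,1]$ into $K$ intervals of equal ratio. Assign each $\alpha\in\mathcal A$ to the interval nearest to $\hat d(\alpha)$.
2. Keep the smallest $\alpha$ in each nonempty group.
3. Given $s$, output $w_\alpha$ for the retained $\alpha$ that minimizes $\mathcal J_{\rm CV}$.

Steps 1 and 2 do not use $s$, so they define a bank.

**Proposition 2.** Under Assumption 1 with $c<1$, for each $\epsilon>0$ there is a set $\mathcal A$, depending only on $c,\chi,\epsilon$, for which Algorithm 2 satisfies
$$\eta_{\rm or}/\eta(\hat w)\le(1+\epsilon)(1-c)^{-1/K}+o_P(1)$$
uniformly in $(R,s)$.

*Proof:* See Appendix A. ∎

## IV. Lower Bound for Arbitrary Covariance Estimates

### A. Main Result

**Proposition 3.** Let Assumption 1 hold. Suppose that $G>1$ and $0<\epsilon\le1/16$ satisfy $c>1-G^{-K}$ and
$$\chi\ge16(1+c)\,\epsilon^{-1}\big(2\epsilon^{-4}G^{5/2}\big)^K.\tag{8}$$
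Then every sequence of banks of size $K$ satisfies
$$\liminf_{L\to\infty}\ \sup_{R\in\mathcal R_\chi,\ s\ne0}\Pr\{\Delta(R,s)>(1-8\epsilon)^2G\}\ge\frac1{K+1}.$$

*Proof:* See Appendix B. ∎

The construction has $K$ groups of interferers of decreasing power and $K+1$ steering vectors $s_0,\dots,s_K$. The vector $s_0$ is orthogonal to the interference, and $s_j$ has a small component along the $j$ strongest groups. For $s_j$ the oracle nulls those groups, at a cost of about $G^j$ in output power. We show that a matrix that works for $s_j$ must pay this cost on every $s_i$ with $i<j$ as well, where the oracle pays only about $G^i$. No matrix can therefore serve two of the steering vectors.

**Corollary 1.** The bounds (1) hold for all $c>1$, $\chi\ge1$ and $K\ge1$. The lower bound also holds for $c=1$.

*Proof:* The upper bound is Proposition 1. For the lower bound, take $\epsilon=1/16$ and define $G$ by equality in (8), that is, $\chi=2^8(1+c)(2^{17}G^{5/2})^K$. Then $G\ge2^{-10}(\chi/(1+c))^{2/(5K)}$. If $G>1$, Proposition 3 gives $\Gamma_K\ge G/4$. Otherwise the bound follows from $\Gamma_K\ge1$. ∎

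In particular, for fixed $c>1$ and $\gamma>4$, the least $K$ with $\Gamma_K\le\gamma$ is $\Theta(\log\chi)$ as $\chi\to\infty$.

**Corollary 2.** For $c<1$ and every $K$, $\ \lim_{\chi\to\infty}\Gamma_K(c,\chi)=(1-c)^{-1/K}$.

*Proof:* Proposition 2 gives the upper bound for every $\chi$. Proposition 3 applies to any $1<G<(1-c)^{-1/K}$ and any small $\epsilon$ once $\chi$ is large enough. ∎

### B. Remarks

*Remark 1:* The lower bound covers linear shrinkage, nonlinear shrinkage, and shrinkage Tyler estimators, with any data-dependent parameters that do not involve $s$. It also covers $\mathrm S^2$CM-CV, $\mathrm S^2$CM-AE and STE-CV-I of [1] on a grid of $K$ points, since each returns one of $K$ matrices computed without $s$. Whitening extends all the results to a general target $T\succ0$ and the class $T\preceq R\preceq\chi T$.

*Remark 2:* The worst case is over all steering vectors. For unitarily equivariant banks, a rotation moves the hard steering vector to any prescribed direction. The bound does not cover methods that exploit a known array manifold, or that combine the $K$ matrices with weights depending on $s$.

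*Remark 3:* The bound counts matrices, not arithmetic operations. With the identity target, one eigendecomposition yields all loading factors [1].

## V. Numerical Examples

The following values are evaluated from the formulas above; they are not simulations.

For $L=2N$, the limiting minimax gap in Corollary 2 is $3.01/K$ dB. The familiar 3 dB RMB loss thus remains as a worst-case gap to the loading oracle for every single CM estimator, and six estimates reduce it to $0.5$ dB.

For $N=2L$, $\chi=10^4$ and $K=4$, Algorithm 1 uses the factors $0.32$, $9.3$, $116$ and $1379$. Its asymptotic guarantee is $10.3$ dB. By (1), the minimax gap grows by $4/K$ dB per 10 dB of dynamic range, up to a bounded term. The constant in the lower bound is not optimized, and that bound is informative only for very large $\chi$.

## VI. Conclusion

For Gaussian data with unrestricted covariance structure and steering vector, better CM estimation cannot replace tuning for the look direction. When $c>1$, the best $K$ estimates leave a gap of order $\chi^{2/(5K)}$, and LOOCV on a logarithmic grid attains this order. When $c<1$ and $\chi\to\infty$, they leave $1/K$ of the RMB loss in decibels. The exact exponent at $c=1$ and the sharp constants for $c>1$ remain open.

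## Appendix A: Proof of Propositions 1 and 2

Take $\|s\|=1$. We first pass from the deterministic equivalents to the oracle and to LOOCV. Results like part (ii) below are known for ridge regression [16], and its proof is the usual stability argument [17].

**Lemma 2.** Let $c\ne1$. The following hold uniformly in $(R,s)$.

(i) For each $\epsilon>0$ there is a finite set $\mathcal A$, depending only on $c,\chi,\epsilon$, such that $\eta_{\rm or}\le(1+\epsilon)\max_{\alpha\in\mathcal A}\eta(w_\alpha)$ w.h.p.

(ii) For $\alpha$ in a compact subset of $(0,\infty)$, $\mathcal J_{\rm CV}(\alpha)=1/\eta(w_\alpha)+o_P(1)$ and $\hat d=d+o_P(1)$.

*Proof:* (i) By the standard bounds on extreme singular values of Gaussian matrices, the nonzero eigenvalues of $S$ lie w.h.p. in a fixed interval $[a_-,a_+]\subset(0,\infty)$. Set $y_\alpha=(1+\alpha)w_\alpha$ if $c<1$, and $y_\alpha=\alpha w_\alpha$ if $c>1$. In both cases $y_\alpha$ is bounded and uniformly Lipschitz in $\rho=\alpha/(1+\alpha)\in(0,1)$.

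Also, $s^Hy_\alpha$ is bounded away from zero. This is immediate for $c<1$. For $c>1$, it is increasing in $\alpha$ and lies within $\alpha/a_-$ of its limit at zero. By (4) and $\kappa\ge\lambda$, which follows from (7), it is at least $\lambda/(\chi+\lambda)-o_P(1)$ at every fixed $\alpha$. Taking $\alpha$ small gives the claim.

Hence $\log\eta(w_\alpha)$ is uniformly Lipschitz in $\rho$, and a fine grid suffices.

(ii) Let $\bar w=w_\alpha/(s^Hw_\alpha)$ and $A_l=S-x_lx_l^H/L+\alpha I$. The matrix inversion lemma gives
$$\bar w-\bar w_{(l)}=-\frac{V_lx_l\,x_l^H\bar w_{(l)}}{L+x_l^HV_lx_l},\qquad V_l=A_l^{-1}-\frac{A_l^{-1}ss^HA_l^{-1}}{s^HA_l^{-1}s},$$
where $0\preceq V_l\preceq I/\alpha$. Since $\alpha\|\bar w_{(l)}\|^2\le s^HA_ls$, the weights have bounded moments of every order. Thus deleting one sample changes a weight by $O(L^{-1/2})$ in every moment norm.

Let $\zeta_l=|\bar w_{(l)}^Hx_l|^2-\bar w_{(l)}^HR\bar w_{(l)}$, and let $\zeta_l^{(m)}$ be the same quantity with $x_m$ also deleted. Each has conditional mean zero when averaged over $x_l$. For $l\ne m$, therefore,
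$$\mathbb E\zeta_l\zeta_m=\mathbb E(\zeta_l-\zeta_l^{(m)})(\zeta_m-\zeta_m^{(l)})=O(1/L).$$
It follows that $\mathcal J_{\rm CV}=\bar w^HR\bar w+O_P(L^{-1/2})$.

Finally, $m_1$ and $1/\kappa$ have locally bounded second derivatives in $\alpha$. So (5) may be differentiated, which gives $m_2=1/(\kappa^2d)+o_P(1)$ and hence $\hat d=d+o_P(1)$. ∎

*Proof of Proposition 1:* If $\alpha\le\chi$, then $\alpha+\lambda\in[\lambda q^{k-1},\lambda q^k]$ for some $k$. Since $\alpha_k+\lambda=\lambda q^{k-4/5}$, (6) gives $\bar\eta(\alpha)\le2q^{2/5}\bar\eta(\alpha_k)$.

At $\alpha=\chi$ we have $\kappa\ge\chi$, so
$$1-d\le\frac1{2L}\operatorname{Tr}R(R+\kappa I)^{-1}\le\frac12.$$
Since $f$ is nonincreasing, $\bar\eta(\alpha)\le2\bar\eta(\chi)$ for $\alpha>\chi$. Altogether,
$$\sup_\alpha\bar\eta(\alpha)\le4q^{2/5}\max_k\bar\eta(\alpha_k).$$
On compact sets of $\alpha$, $\bar\eta$ is bounded away from zero. Apply (4) and Lemma 2 to the finite set $\mathcal A\cup\{\alpha_k\}$, and then let $\epsilon\to0$. ∎

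*Proof of Proposition 2:* Take $\mathcal A$ from Lemma 2. Each $\alpha\in\mathcal A$ has a retained $\tilde\alpha\le\alpha$ in its group. By Lemmas 1 and 2,
$$\frac{\bar\eta(\alpha)}{\bar\eta(\tilde\alpha)}\le\frac{d(\alpha)}{d(\tilde\alpha)}\le(1-c)^{-1/K}+o_P(1).$$
The result follows from (4) and Lemma 2. ∎

## Appendix B: Proof of Proposition 3

The strategy is to draw $R$ and $s_0,\dots,s_K$ at random, bound the oracle from below (Lemma 3), and bound the performance of an arbitrary matrix from above (Lemmas 4 and 5). The use of a Gaussian prior on regression coefficients is standard; see [11]. Implied constants may depend on $c,K,G,\epsilon$.

### A. Construction

Set
$$h=2\epsilon^{-4}G^{3/2},\qquad t=4(1+c)G^K/\epsilon,\qquad t_j=th^{K+1-j}\quad(1\le j\le K+1),\qquad H=G/\epsilon^2.$$
Condition (8) says that $\chi\ge4t_1$. Let $Q_j=\lfloor L(1-G^{-j})\rfloor$, $Q=Q_K$ and $r=\lfloor L^{1/3}\rfloor$. For large $L$ we have $Q+r<N$. Split $\mathbb C^N$ into blocks of sizes $Q$, $r$ and $N-Q-r$.

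Let $\Lambda$ be the $Q\times Q$ diagonal matrix whose entries $Q_{j-1}+1,\dots,Q_j$ equal $t_j$. Let $\Pi_j$ project onto the first $Q_j$ coordinates. Put $C_0=0$ and
$$C_j=\sigma_j^2\Pi_j,\qquad\sigma_j^2=\frac{2G^{j+1}}{\epsilon t_jL}\quad(1\le j\le K),\qquad C=\sum_jC_j,\qquad b=\operatorname{Tr}C.$$
For large $L$, group $j$ has at most $LG^{1-j}$ entries. Summing geometric series with $h\ge2G$ gives
$$\tfrac1L\operatorname{Tr}\Lambda^{-1}\Pi_j\le\frac{2G^{1-j}}{t_j},\qquad H\operatorname{Tr}\Lambda^{-1}C_j\le\frac{\epsilon^5}{t_{j+1}^2},\qquad b\le\epsilon^4,\tag{9}$$
and consequently
$$\operatorname{Tr}\Lambda^{-1}(C+HC_j)\le4\epsilon^5/t^2\le\epsilon^2G^{-K-1}.\tag{10}$$

Let $B=B_1+\dots+B_K$, where the $r\times Q$ matrices $B_j$ are independent and $B_j^H$ has independent $\mathcal{CN}(0,C_j)$ columns. Define
$$R=A\operatorname{diag}(\Lambda,I,I)A^H,\qquad A=\begin{bmatrix}I&0&0\\B&I&0\\0&0&I\end{bmatrix}.$$
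In block form, the first block $X_1$ of the data has covariance $\Lambda$, and $X_2=BX_1+{}$white noise. For $w=(w_1,w_2,w_3)$,
$$w^HRw=\ell(w)^H\Lambda\ell(w)+\|w_2\|^2+\|w_3\|^2,\qquad\ell(w)=w_1+B^Hw_2.\tag{11}$$

Independently of everything else, draw $u\sim\mathcal{CN}(0,I_r/r)$ and $v_j\sim\mathcal{CN}(0,HC_j)$. The steering vectors are
$$e=(-B^Hu,\,u,\,0),\qquad s_j=e+(v_j,0,0),\qquad0\le j\le K.$$

We repeatedly use two elementary facts. If $z\sim\mathcal{CN}(0,V)$, then for fixed $a$ and $F$,
$$\mathbb E|z^Ha|^2\le\|V\|\,\|a\|^2,\qquad\mathbb E|z^HFz-\operatorname{Tr}FV|^2\le\|V\|^2\|F\|_F^2.\tag{12}$$
If $W^H$ has $r$ independent $\mathcal{CN}(0,V)$ columns, $\|V\|=O(1/L)$, and $T$ is Hermitian with bounded norm, then
$$\mathbb E\|WTW^H-\operatorname{Tr}(TV)I_r\|_F^2=r^2\operatorname{Tr}(TV)^2=O(r^2/L)\to0.\tag{13}$$
In particular, in norm,
$$\|u\|=1+o_P(1),\qquad BB^H=bI+o_P(1),\qquad Bv_j=o_P(1).\tag{14}$$
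The last relation holds because $\mathbb E\|Bv_j\|^2=rH\operatorname{Tr}CC_j=O(r/L)$.

By (9) and (14), $\|B\|\le1/4$ w.h.p., so $I/2\preceq R\preceq2t_1I$. Hence $2R\in\mathcal R_\chi$ w.h.p. The factor 2 is immaterial, because the bank can be fed $\sqrt2X$ and the gap is invariant under this scaling.

### B. The Oracle

**Lemma 3.** For $0\le j\le K$, w.h.p. the oracle SDR for $s_j$ satisfies
$$\sqrt{\eta_{\rm or}}\ge(1+b)(1-4\epsilon)G^{-j/2}.$$

*Proof:* Take $\kappa=t_{j+1}/\epsilon$ and define $\alpha$ by (3). The matrix $R$ differs from $\operatorname{diag}(\Lambda,I,I)$ by rank at most $2r=o(L)$. Hence, for large $L$,
$$d\ge\frac\alpha\kappa\ge G^{-j}-G^{-j}\frac{t_{j+1}}\kappa-\frac c\kappa-o(1)\ge(1-2\epsilon)G^{-j}.$$
In particular, $\alpha$ stays in a compact subset of $(0,\infty)$.

Let $\xi=A(v_j,0,0)$. By (14), $s_j=e+\xi+o_P(1)$. We have
$$e^H\xi=0,\qquad e^HRe=\|u\|^2,\qquad\|e\|^2=1+b+o_P(1),\qquad\xi^HR^{-1}\xi=v_j^H\Lambda^{-1}v_j.$$
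By (9) and (12),
$$\|R^{1/2}\Phi s_j\|\le\|R^{1/2}e\|+\kappa\|R^{-1/2}\xi\|+o_P(1)\le1+\epsilon+o_P(1).$$
By Cauchy–Schwarz and $\Phi^{-1}=I+R/\kappa$,
$$s_j^H\Phi s_j\ge\frac{|e^Hs_j|^2}{e^H\Phi^{-1}e}=\frac{(1+b)^2}{1+b+1/\kappa}+o_P(1)\ge\frac{1+b}{1+\epsilon}+o_P(1).$$
Apply (4) conditionally on $B,u,v_j$, and use $\sqrt{1-2\epsilon}/(1+\epsilon)^2>1-4\epsilon$. ∎

### C. The Remaining Uncertainty

Let $\mathcal F$ be the $\sigma$-field generated by $X$ and the random numbers of the bank. For $j\ge1$, let $\mathcal F_j$ be generated by $\mathcal F$ and all $B_k$ with $k\ne j$.

By Gaussian conjugacy, the columns of $B^H$ are independent and Gaussian given either $\sigma$-field. Given $\mathcal F$, their covariance is $\Sigma=(X_1X_1^H+C^{-1})^{-1}$, and $\|\Sigma^{-1}\|=O_P(L)$. Given $\mathcal F_j$, it is
$$\Sigma_j=C_j^{1/2}\big(I+C_j^{1/2}X_1X_1^HC_j^{1/2}\big)^{-1}C_j^{1/2}\preceq C_j.$$
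Put $\tau_j=\operatorname{Tr}\Lambda\Sigma_j$, which is bounded.

**Lemma 4.** For $1\le j\le K$, $\ 1+\tau_j\ge G^j/(1+\epsilon)-o_P(1)$.

*Proof:* Apply the first relation in (5) to the first $Q_j$ coordinates, with $\alpha=1/(L\sigma_j^2)=\epsilon t_j/(2G^{j+1})$. It gives $1+\tau_j=\kappa/\alpha+o_P(1)$, where
$$\frac\alpha\kappa=1-\frac{Q_j}L+\frac1L\sum_{n\le Q_j}\frac\kappa{\Lambda_{nn}+\kappa}.$$
The right side is at least $G^{-j}$, so $\kappa\le\alpha G^j$. Substituting this bound and using (9) gives $\alpha/\kappa\le(1+\epsilon)G^{-j}+1/L$. ∎

### D. An Arbitrary Matrix

Fix one matrix $M$ of the bank, and let $M'$ consist of its first $Q$ columns. We have
$$\mathbb E[ee^H\mid\mathcal F]\succeq\operatorname{diag}(\Sigma,0,0).$$
If $\mathbb E[\|Me\|^2\mid\mathcal F]=0$, then $M'=0$ and every $Ms_j$ vanishes almost surely. On that event we replace $M$ by $I$, which cannot increase the gap. We may therefore scale $M$ so that $\mathbb E[\|Me\|^2\mid\mathcal F]=1$. It follows that
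$$\|M'\|_F^2=O_P(L).\tag{15}$$

Define
$$y_j=Ms_j=Me+M'v_j,\qquad P_j=y_j^HRy_j,\qquad g=u^H(Me)_2.$$
The conditional mean $\mathbb E[\|y_j\|^2\mid\mathcal F]$ is at least 1, and is $O_P(1)$ by (15).

The Carbery–Wright inequality [18] states that a nonzero polynomial $p$ of degree at most 4 in jointly Gaussian variables satisfies $\Pr\{|p|\le x\,\mathbb E|p|\}\le c_0x^{1/4}$, with $c_0$ absolute. Given $\mathcal F$, it applies to $\|y_j\|^2$. Hence
$$P_j=O_P(1),\qquad1/P_j=O_P(1).\tag{16}$$

**Lemma 5.** For $0\le j\le K$,
$$|s_j^Hy_j|\le(1+b)|g|+\epsilon G^{-(K+1)/2}\sqrt{P_j}+o_P(1).\tag{17}$$
For $0\le i<j\le K$,
$$\sqrt{1+\tau_j}\,|g|\le\sqrt{P_i}+\sqrt{P_j/H}+o_P(1).\tag{18}$$

*Proof:* The vector $u$ is independent of $M'v_j$, and $r\to\infty$. So (12) gives, for every $j$,
$$u^H(y_j)_2=g+o_P(1).\tag{19}$$

Write $a=v_j-B^Hu$ for the first block of $s_j$. Then
$$s_j^Hy_j=a^H\ell(y_j)+(u-Ba)^H(y_j)_2.$$
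By (14), $u-Ba=(1+b)u+o_P(1)$. By (10) and (12), $a^H\Lambda^{-1}a\le\epsilon^2G^{-K-1}+o_P(1)$. Cauchy–Schwarz, (11) and (19) now give (17).

For (18), we compute one trace in two ways. Let
$$\hat B=\mathbb E[B\mid\mathcal F_j],\qquad W=B-\hat B,\qquad\delta=W^Hu,\qquad\hat e=(-\hat B^Hu,u,0).$$
Then $e=\hat e-(\delta,0,0)$. Given $\mathcal F_j$, $u$ and $v_i$, the vector $\delta$ is $\mathcal{CN}(0,\|u\|^2\Sigma_j)$.

Put $\hat\ell(w)=w_1+\hat B^Hw_2$, and define the $Q\times Q$ matrix $F$ by $Fz=\hat\ell(M'z)$. It is $\mathcal F_j$-measurable. By (13), $\|W\|$ and $\|\hat B\|$ are $O_P(1)$. Hence $\|F\|_F=O_P(\sqrt L)$ and $\|M\hat e\|=O_P(1)$. Let $\theta=\operatorname{Tr}\Lambda F\Sigma_j$, which is $O_P(1)$.

*First computation.* We have
$$\ell(y_i)=\hat\ell(M\hat e+M'v_i)-F\delta+W^H(y_i)_2.$$
Multiply on the left by $\delta^H\Lambda$. By (12), the first term contributes $o_P(1)$ and the second contributes $-\theta+o_P(1)$. The third contributes $u^HW\Lambda W^H(y_i)_2$, which equals $\tau_jg+o_P(1)$ by (13) and (19). Thus
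$$\delta^H\Lambda\ell(y_i)=\tau_jg-\theta+o_P(1).\tag{20}$$

*Second computation.* Let $\delta'=\Sigma_jv_j/(H\sigma_j^2)$, and let $M'_2$ be the second row block of $M'$. Then
$$\ell(y_j)=\ell(Me)+(F+W^HM'_2)v_j.$$
The vector $v_j$ is independent of $\mathcal F$, the $B_k$ and $u$. By (12),
$$\delta'^H\Lambda\ell(y_j)=\theta+\operatorname{Tr}\Lambda W^HM'_2\Sigma_j+o_P(1)=\theta+o_P(1).\tag{21}$$
The last step holds because the trace is at most $\|\Lambda\|\,\|\Sigma_j\|\,\|W\|_F\|M'\|_F=O_P(\sqrt{r/L})$ in modulus.

Adding (19) for the index $i$, (20) and (21) eliminates $\theta$:
$$(1+\tau_j)g=\big[\delta^H\Lambda\ell(y_i)+u^H(y_i)_2\big]+\delta'^H\Lambda\ell(y_j)+o_P(1).$$
By (12) and $\Sigma_j\preceq\sigma_j^2I$,
$$\delta^H\Lambda\delta+\|u\|^2=1+\tau_j+o_P(1),\qquad\delta'^H\Lambda\delta'\le\tau_j/H+o_P(1).$$
Apply Cauchy–Schwarz and (11) to the bracket and to the remaining term. Dividing by $\sqrt{1+\tau_j}$ gives (18). ∎

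### E. Completion of the Proof

Put $\gamma=(1-8\epsilon)^2G$. Say that $M$ *serves* $s_j$ if the SDR of $Ms_j$ is at least $1/\gamma$ times the oracle SDR for $s_j$. We have $(1-4\epsilon)/(1-8\epsilon)\ge1+4\epsilon$. On the event that $M$ serves $s_j$, Lemma 3, (16) and (17) therefore give
$$\frac{|g|}{\sqrt{P_j}}\ge(1+3\epsilon)G^{-(j+1)/2}-o_P(1).\tag{22}$$

Suppose that $M$ serves both $s_i$ and $s_j$, with $i<j$. On this event, $1/|g|=O_P(1)$ by (16) and (22). Divide (18) by $|g|$, and use Lemma 4, (22) and $H=G/\epsilon^2$:
$$\frac{G^{j/2}}{\sqrt{1+\epsilon}}\le\frac{G^{(i+1)/2}+\epsilon G^{j/2}}{1+3\epsilon}+o_P(1)\le\frac{1+\epsilon}{1+3\epsilon}\,G^{j/2}+o_P(1).$$
Since $(1+\epsilon)^{3/2}<1+3\epsilon$, this event has probability tending to zero.

By a union bound, w.h.p. each of the $K$ matrices serves at most one of the $K+1$ steering vectors. Therefore
$$\sum_{j=0}^K\Pr\{\Delta(R,s_j)>\gamma\}\ge1-o(1).$$
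Given $(R,s_j)$, the snapshots are independent $\mathcal{CN}(0,R)$, and $2R\in\mathcal R_\chi$ w.h.p. Averaging over $j$ and over the construction shows that some deterministic admissible pair has failure probability at least $1/(K+1)-o(1)$. ∎
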